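# On Average-Case Hardness in Query Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns exact learning with membership queries (Angluin, 1988) when the target is drawn at random. We consider classes whose concepts can be evaluated in polynomial time and identified with polynomially many queries, so that only computation can stand in the learner's way.

**Worst-case Targets.** Servedio and Gortler (2004) showed that such a class can be hard to learn if one-way functions exist. Bhattamishra's tutorial *On Computational Hardness in Query Learning* gives a simpler example, $C^{\mathrm{hw}}$, and a variant $C^{\mathrm{col}}$ that is hard if $\mathrm{NP}\not\subseteq\mathrm{RP}$. Conversely, every such class can be learned in randomised polynomial time with an NP oracle (Bshouty et al., 1996). In the worst case, then, query learning is exactly as hard as NP.

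**Random Targets.** The tutorial's two theorems have the same form, but the first proof gives more: its hard targets can be sampled efficiently. *Which assumption does this stronger property require?* We keep the demand that the learner be correct on every target, and ask only that its running time be polynomial on average.

There are two natural guesses. One is the existence of one-way functions, which characterises the hardness of learning random targets approximately (Impagliazzo and Levin, 1990; Blum et al., 1993; Hirahara and Nanashima, 2023). The other is the average-case hardness of NP, by analogy with the worst case.

**Result.** The exact assumption is a third one, the average-case hardness of NP *optimisation*. Here NP optimisation means $\mathrm{FP}^{\mathrm{NP}}$, the functions computable in polynomial time with an NP oracle. Computing the length of a shortest travelling salesman tour is complete for this class (Krentel, 1988).

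1. All the classes above are learnable on average if and only if NP optimisation is easy on average. A single extension of $C^{\mathrm{col}}$ is hard whenever any of them is (Thm. 3.3).
2. Relative to an oracle, both guesses are false. In that world NP is easy on average, yet a class of query complexity at most $2n+1$ needs time $2^{\Omega(n)}$ on a random target (Thm. 3.6).

The second result is also about complexity theory. Schuler and Watanabe (1995) studied whether average-case algorithms for NP yield average-case algorithms for NP optimisation. Our oracle shows that no relativising proof can establish this. The closest earlier result we know is an oracle of Impagliazzo (2011), under which NP is easy on average while the second level of the polynomial hierarchy is not. We lower the hard problem to $\mathrm{FP}^{\mathrm{NP}}$.

**Approach.** The tutorial forces a learner to find *some* witness, in order to tell an active concept from a null one. We place a chain of concepts between these two, which forces the learner to find the *largest* witness. For the converse, we turn the NP-oracle learner into an average-case learner. The oracle hides the largest witness behind many smaller ones, so that a typical NP question is settled without it.

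**LLMs.** This note was written by a language model. Its proofs have not been checked by a human.

## 2 Background and Preliminaries

### 2.1 Exact learning with membership queries

A class $C=\bigcup_n C_n$ is *explicit* if
$$C_n=\{c_K : K\in\{0,1\}^{\ell(n)}\},\qquad c_K:\{0,1\}^{d(n)}\to\{0,1\},$$
where $\ell$ and $d$ are polynomials and $c_K(x)$ is computable in polynomial time from $(1^n,K,x)$. We call $K$ a *name* of $c_K$. A concept may have many names.

The *query complexity* of $C_n$ is the least depth of a decision tree of membership queries that identifies every concept in $C_n$. A list of labelled points *determines* a concept if that concept, and no other in $C_n$, agrees with the list. Such a list is a teaching set in the sense of Goldman and Kearns (1995). Our learners output circuits, and our lower bounds allow arbitrary hypotheses.

### 2.2 Average-case background

A *sampler* is a probabilistic polynomial-time algorithm $S$ that outputs a string on input $1^n$. The symbol $\bot$ means that an algorithm declines to answer. It does not count as a wrong answer.

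**Definition 2.1** (Easy on average). A function $f$ is *easy on average* if, for every sampler $S$, there is a randomised algorithm with input $(x,1^n,\delta)$ and running time $\mathrm{poly}(|x|,n,1/\delta)$ such that:

- for every $x$, its output lies outside $\{f(x),\bot\}$ with probability at most $\delta$;
- for $x\sim S(1^n)$, it outputs $\bot$ with probability at most $\delta$.

A class of functions or languages is easy on average if all its members are. For languages this is the standard notion AvgBPP, up to routine amplification (Bogdanov and Trevisan, 2006). Computing one output bit at a time shows that $\mathrm{FP}^{\mathrm{NP}}$ is easy on average exactly when $\mathrm{P}^{\mathrm{NP}}$ is.

**Definition 2.2** (Learnable on average). An explicit class is *learnable on average* if, for every sampler $S$ of names, there is a membership-query learner with input $(1^n,\delta)$ and running time $\mathrm{poly}(n,1/\delta)$ such that:

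- for every target in $C_n$, it outputs a hypothesis different from the target with probability at most $\delta$;
- for the target $c_K$ with $K\sim S(1^n)$, it outputs $\bot$ with probability at most $\delta$.

**Remark.** This amounts to succeeding with probability $2/3$ on every target, in average polynomial time in the sense of Levin (1986). In one direction, try $\delta=1/8,1/16,\dots$ until there is an answer, and query the whole domain once $1/\delta$ exceeds its size. In the other, run $O(\log(1/\delta))$ clocked copies, output $\bot$ if any runs out of time, and otherwise take the pointwise majority of the hypotheses.

## 3 A Hardest Concept Class for Random Targets

We first define the class and identify a query that every learner must make. Section 3.3 proves the characterisation, and Section 3.4 constructs the oracle.

### 3.1 The Concept Class $C^{\mathrm{lex}}$

Let $R(y,w)$ be a polynomial-time relation between *addresses* $y\in\{0,1\}^m$ and integers $0\le w<N$, where $m$ and $\log N$ are polynomially bounded. If $R(y,w)$ holds, $w$ is a *witness* for $y$. We write $w_y$ for the largest witness, when one exists.

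**Instance Space.** As in the tutorial, there are address points $(0,i)$ for $i\in[m]$ and witness points $(1,w)$ for $0\le w<N$.

**Concept Class.** For each address $y$ and each $\theta\in\{0,\dots,N\}$, define
$$\mathsf{thr}_{y,\theta}(0,i)=y_i,\qquad \mathsf{thr}_{y,\theta}(1,w)=\mathbf 1[R(y,w)\text{ and }w<\theta].$$
With points and names written in binary, these concepts form an explicit class $C^R$. The two ends of each chain are the tutorial's concepts $\mathsf{nul}_y=\mathsf{thr}_{y,0}$ and $\mathsf{act}_y=\mathsf{thr}_{y,N}$.

The class $C^{\mathrm{lex}}$ is the following special case. The address is a graph on $[r]$, the integers below $N=3^r$ are the colourings in $[3]^r$ in lexicographic order, and $R$ says that the colouring is proper.

### 3.2 Polynomial Query Complexity and a Compulsory Query

**Proposition 3.1.** *The query complexity of $C^R$ is at most $m+\lceil\log_2(N+1)\rceil$.*

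*Proof.* Read $y$ from the address points and list its witnesses in increasing order. The target is 1 on an initial segment of this list, and binary search finds the segment. □

The next lemma applies the tutorial's coupling argument to the top two concepts of a chain.

**Lemma 3.2.** *Suppose a learner outputs a wrong hypothesis with probability at most $\delta$ on every target in $C^R$, and let $y$ have a witness. On the target $\mathsf{act}_y$, the probability that it outputs a correct hypothesis without querying $(1,w_y)$ is at most $\delta$. The probability that it outputs any hypothesis without that query is at most $2\delta$.*

*Proof.* The concepts $\mathsf{act}_y$ and $\mathsf{thr}_{y,w_y}$ differ exactly at $(1,w_y)$. Take a random tape on which the learner identifies $\mathsf{act}_y$ without querying this point. With the same tape it has the same execution on $\mathsf{thr}_{y,w_y}$, where its output is wrong. Such tapes therefore have probability at most $\delta$. Adding the probability of a wrong output on $\mathsf{act}_y$ gives the second claim. □

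### 3.3 Equivalence with NP Optimisation

**Theorem 3.3.** *The following are equivalent.*

*(a) Every explicit class of polynomial query complexity is learnable on average.*

*(b) $C^{\mathrm{lex}}$ is learnable on average.*

*(c) $\mathrm{FP}^{\mathrm{NP}}$ is easy on average.*

We use two known facts, and include proofs of the forms we need. The first is Krentel's (1988) argument, stated for colourings.

**Lemma 3.4.** *For every $f\in\mathrm{FP}^{\mathrm{NP}}$ there is a polynomial-time map from inputs $x$ to 3-colourable graphs $G_x$ such that $f(x)$ is computable in polynomial time from $x$ and the largest proper colouring of $G_x$.*

*Proof.* We may assume that the machine for $f$ is clocked and makes exactly $p=p(|x|)$ SAT queries, whatever answers it receives. Call $a\in\{0,1\}^p$ *supported* if, when the machine is given the answers $a$, every query answered 1 is satisfiable. The true answer string $a^\star$ is supported. A lexicographically larger string is not, since at the first difference it answers 1 to an unsatisfiable query.

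Being supported is an NP property. The Cook–Levin theorem and the usual reduction to 3-colouring give a graph with a triangle $v_T,v_F,v_B$ and vertices $v_1,\dots,v_p$ adjacent to $v_B$. A proper colouring of these vertices spells a string $a$, where $a_i=1$ if $v_i$ has the colour of $v_T$. It extends to the whole graph exactly when $a$ is supported.

Put $v_T,v_F,v_B,v_1,\dots,v_p$ first in the vertex order. The largest proper colouring gives the triangle the colours $3,2,1$ and spells $a^\star$. From $a^\star$ we compute $f(x)$. □

**Lemma 3.5** (Bshouty et al., 1996). *Let $C$ be explicit, with query complexity bounded by a polynomial $Q$. There is a probabilistic polynomial-time algorithm $\mathcal B$ with an NP oracle whose labelled membership queries determine the target with probability at least $1-2^{-d}$, for every target.*

*Proof.* The algorithm keeps a list $\Lambda$ of names, initially empty. Let $V$ be the set of names whose concepts agree with all answers so far and differ from every concept named in $\Lambda$. Membership in $V$ is an NP property. Hence the oracle lets us test whether $V$ is empty and sample from it almost uniformly (Stockmeyer, 1983; Jerrum et al., 1986).

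While $V$ is nonempty, and for at most $\ell+1$ phases, draw $s$ names from $V$ independently. Use the oracle to decide which of them name the same concept. Then use it to find a decision tree of depth at most $Q$ with exactly one leaf for each sampled concept. Such a tree exists, by pruning an optimal tree for $C_n$. Run it on the target and add to $\Lambda$ a name of the sampled concept at the leaf reached.

The new $V$ contains no sampled name. It is cut out of the old $V$ by at most $Q$ labelled points and one name, so it is one of at most $2^{(d+1)Q+\ell+1}$ subsets fixed before sampling. The sample misses a given subset of density above $1/2$ with probability at most $(2/3)^s$. For a suitable $s=O(dQ+\ell+d)$, every phase therefore at least halves $|V|$, except with total probability $2^{-d}$. In that case $V$ ends empty, and every consistent concept is named in $\Lambda$.

Finally, for each two distinct concepts in $\Lambda$, use the oracle to find a point where they differ, and query it. Only the target remains consistent. □

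**Approach.** It is tempting to replace the oracle calls of $\mathcal B$ one at a time by average-case algorithms. However, each replacement becomes part of the sampler for the next call. The running time may then be raised to a constant power at every call. We instead apply (c) just twice. The first application generates whole executions of $\mathcal B$ from the target's name. The second continues an execution without the name.

*Proof of Theorem 3.3.* Proposition 3.1 shows that (a) implies (b).

**(b) implies (c).** Fix $f\in\mathrm{FP}^{\mathrm{NP}}$ and a sampler $S$. Take the graphs of Lemma 3.4 and append isolated vertices, so that all inputs no longer than the time bound of $S(1^n)$ give graphs on $r(n)$ vertices. Here $r$ is a strictly increasing polynomial. On longer inputs we output $\bot$.

By (b), there is a learner for the distribution of targets $\mathsf{act}_{G_x}$ with $x\sim S(1^n)$. Given $x$, run it with parameter $\delta/3$ on $\mathsf{act}_{G_x}$, which we can evaluate ourselves. If it returns $\bot$ or queries no proper colouring, output $\bot$. Otherwise, take the largest proper colouring that it queried and decode it as in Lemma 3.4.

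By Lemma 3.2, for every $x$ the learner answers without querying the largest proper colouring with probability at most $2\delta/3$. This bounds our probability of a wrong answer. For $x\sim S(1^n)$, we output $\bot$ with probability at most $\delta/3+2\delta/3$.

**(c) implies (a).** Fix a class and a sampler $S$ of names. Pad $\mathcal B$ so that it always makes $q=q(n)$ queries, with $q+1$ a power of two. We define two functions in $\mathrm{FP}^{\mathrm{NP}}$, suppressing the input $1^n$.

- $\mathrm{Run}(K,\rho)$ is the list of labelled queries made by $\mathcal B$ on the target $c_K$ with random tape $\rho$.
- $\mathrm{Next}(\rho,\tau)$ takes a list $\tau$ of at most $q$ labelled points. If $|\tau|<q$, it is the next query of $\mathcal B$ after receiving the labels in $\tau$. If $|\tau|=q$, it is the first name of the concept determined by $\tau$, or "undetermined" if there is none.

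The last case needs only an NP oracle: find the first consistent name, and ask whether some consistent name differs from it at some point.

Let $D_n$ be the distribution of $(\rho,\tau_i)$, where $K\sim S(1^n)$, the tape $\rho$ and the index $i\in\{0,\dots,q\}$ are uniform, and $\tau_i$ consists of the first $i$ entries of $\mathrm{Run}(K,\rho)$.

Apply (c) to $\mathrm{Run}$ under the distribution of $(K,\rho)$. Running the resulting algorithm with parameter $1/b$, and replacing $\bot$ by a default value, samples a distribution $\widetilde D_{n,b}$ within statistical distance $2/b$ of $D_n$. This takes time $\mathrm{poly}(n,b)$. Coding $(n,b)$ as one integer makes $\widetilde D$ the output of a single sampler.

Now apply (c) to $\mathrm{Next}$ under $\widetilde D$. Let $\mathcal A$ be the resulting algorithm at index $(n,b)$ with parameter $1/b$. It is wrong with probability at most $1/b$ on every input. On an input from $D_n$, it fails to return the value of $\mathrm{Next}$ with probability at most $4/b$.

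The learner works as follows. If $\delta<2^{1-d}$, it queries the whole domain. Otherwise it sets $b=\lceil 8(q+1)/\delta\rceil$, draws $\rho$, and starts with an empty list $\tau$. It then does the following $q$ times: call $\mathcal A(\rho,\tau)$, query the returned point, and append the labelled point to $\tau$. One last call to $\mathcal A$ supplies the name of its hypothesis. If a call returns $\bot$, "undetermined" or a malformed value, the learner outputs $\bot$. Its running time is $\mathrm{poly}(n,1/\delta)$.

Consider any target. Whatever happened in the earlier calls, the final list is labelled by that target. A wrong hypothesis therefore requires a wrong answer in the last call, which has probability at most $1/b\le\delta$.

Now consider a random target. Imagine calling $\mathcal A$ on all the true prefixes $\tau_0,\dots,\tau_q$, using the coins of the learner's successive calls. The failure probabilities of these calls average at most $4/b$, so some call fails with probability at most $4(q+1)/b\le\delta/2$. If none fails, induction shows that the learner follows $\mathcal B$ exactly. Its queries then fail to determine the target only on an event of probability at most $2^{-d}\le\delta/2$. Hence it outputs $\bot$ with probability at most $\delta$. □

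### 3.4 Hardness When NP Is Easy on Average

In the worst case, binary search reduces NP optimisation to NP. We now show that no relativising argument does this on average. In this section all machines, including samplers and concept evaluators, have access to the oracle.

**Theorem 3.6.** *There is an oracle relative to which both of the following hold.*

*(i) NP is easy on average, by deterministic algorithms that never answer wrongly.*

*(ii) There is a polynomial-time relation $W$, with $n$-bit addresses and witnesses, such that every learner satisfies the following for all large $n$. If it runs for at most $2^{n/40}$ steps and is wrong with probability at most $\delta$ on every target in $C^W_n$, then for uniform $y$ it identifies $\mathsf{act}_y$ with probability at most $\delta+2^{-n/40}$. Likewise, any algorithm with this time bound computes $w_y$ from $y$ with probability at most $2^{-n/40}$. Both bounds allow $2^{n/40}$ bits of advice.*

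The class $C^W$ has query complexity at most $2n+1$. Taking $\delta=1/4$ in (ii) shows that it is not learnable on average.

**The Oracle.** We follow the plan of Impagliazzo (2011). A table is fixed in stages, and each stage publishes the answers to the NP questions that it has settled. The new ingredient is the way the table is fixed.

The oracle consists of a table $W(y,w)$ and a table $H$ of published answers. Initially every bit of $W$ is *free*, and each $y\in\{0,1\}^n$ has the interval $I_y=\{0,\dots,2^n-1\}$. Let $t_k=2^{2^k}$. Stage $k=1,2,\dots$ uses $t=t_k$ and $\varepsilon=t^{-4}$, and has three steps.

1. For each length $n$ with $2^{n/20}<t$, set all remaining free bits to 1.

2. Call $n$ *live* if $n\le t\le 2^{n/20}$. Do the following independently for each address $y$ of live length that has not been closed.
   - Cut $I_y$ into $t^5$ equal consecutive blocks, numbered upwards from 1.
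   - *Mark* each free bit of $y$ independently with probability $\varepsilon$.
   - Independently draw an integer $g_y\ge0$ with $\Pr[g_y\ge j]=(1-\varepsilon)^j$.
   - Set the marked bits in blocks $1,\dots,g_y$ to 1. Leave the marked bits in block $g_y+1$ free. Set all other free bits of $y$ to 0.
   - If $g_y<t^5$, replace $I_y$ by block $g_y+1$. Otherwise $y$ has no free bits left and is *closed*.

3. Consider each nondeterministic oracle machine $M$ and input $x$ of total length at most $t$. Put $H(k,M,x)=1$ if $M$ accepts $x$ within $t$ steps under every setting of the remaining free bits. Put $0$ if it does so under none, and $\bot$ otherwise. Store this entry at oracle strings whose length exceeds $t$ and is $O(t)$.

Since $\prod_{j\le k}t_j\le t_k^2$, every interval has size a power of two and at least $2^n/t_k^{10}\ge2^{n/2}$. So the cuts in step 2 are possible. A machine running for $t_k$ steps can read entries of $H$ only from earlier stages, so step 3 is not circular. Any free bit that it reads has live length.

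**Lemma 3.7.** *Fix everything before step 2 of stage $k$. For every $M$ and $x$ as in step 3,*
$$\Pr[H(k,M,x)=\bot]\le 2t\varepsilon.$$

*Proof.* Acceptance within $t$ steps is a finite DNF $F$ in the free bits. Each term has at most $t$ literals, on distinct variables. Let $F^+$ be the monotone DNF obtained by deleting the negative literals. We identify an assignment with its set of ones.

Let $X$ consist of the marked bits in blocks at most $g_y$, over all $y$. Let $X^+$ consist of those in blocks at most $g_y+1$. Every assignment that extends step 2 lies between $X$ and $X^+$. We bound two events.

Let $E_1$ be the event that $F^+(X^+)=1$ and $F^+(X)=0$. Replacing $g_y+1$ by $0$ with probability $\varepsilon$ gives a variable distributed as $g_y$. Hence, if we erase from $X^+$ all the bits of each address independently with probability $\varepsilon$, we obtain a set distributed as $X$. A satisfied term involves at most $t$ addresses, so it survives this erasure with probability at least $1-t\varepsilon$. Since $X\subseteq X^+$,
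$$\Pr[E_1]=\Pr[F^+(X^+)=1]-\Pr[F^+(X)=1]\le t\varepsilon.$$

Order the terms of $F$. Let $E_2$ be the event that $F^+(X)=1$ and the first term whose positive variables lie in $X$ has a marked negative variable. Fix all $g_y$, and condition on a particular term being this first term. The conditioning says that its positive variables are marked, and it imposes a decreasing event on the other marks. Under a product measure, conditioning on a decreasing event cannot raise the probability of an increasing event (Harris, 1960). Each negative variable is thus marked with conditional probability at most $\varepsilon$, and $\Pr[E_2]\le t\varepsilon$.

Suppose neither event occurs. If $F^+(X^+)=0$, then $F$ is false under every extension. Otherwise $F^+(X)=1$, and some term has all its positive variables set to 1 and all its negative variables set to 0. Then $F$ is true under every extension. □

*Proof of Theorem 3.6.* We show that both parts hold with probability 1. There are countably many machines, so it suffices to treat each machine, or each pair of a machine and a sampler, separately.

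**Part (i).** Fix an NP machine $M$ and a sampler $S$. Let $p(n)\ge n$ be a polynomial that bounds the time of $S(1^n)$. We also require it to bound the length of $(M,x)$ and the time of $M$ on $x$, for every $x$ up to the sampler's maximum output length. Longer inputs will be answered with $\bot$.

Take $k$ with $t=t_k\ge p(n)$, and fix everything before step 2 of stage $k$. For a random tape $\rho$, let $x_\rho$ be the output of $S(1^n)$ when all free bits are read as 0. The true output equals $x_\rho$ unless one of the at most $t$ free bits read in this execution becomes marked. Together with Lemma 3.7, this gives
$$\mathbb E\Big[\Pr_{x\sim S(1^n)}[H(k,M,x)=\bot]\Big]\le3t\varepsilon=3t^{-3},$$
where the expectation is over the oracle.

By Markov's inequality, the inner probability exceeds $1/t$ with probability at most $3t^{-2}$. There are at most $t$ relevant values of $n$, and $\sum_k 3/t_k$ converges. By the Borel–Cantelli lemma, there is almost surely a $k_0$ such that the inner probability is at most $1/t_k$ whenever $k\ge k_0$ and $t_k\ge p(n)$.

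On input $(x,1^n,\delta)$, take the least $k\ge k_0$ with $t_k\ge\max\{p(n),1/\delta\}$ and output $H(k,M,x)$. This is never wrong, and it is $\bot$ with probability at most $\delta$. Since $t_k=t_{k-1}^2$, the running time is $\mathrm{poly}(n,1/\delta)$.

**Part (ii).** Let $n$ be large and $T=2^{n/40}$. Let $h$ be the last stage at which $n$ is live, so that $T<t_h\le2^{n/20}$. Call $y\in\{0,1\}^n$ *good* if it still has a free bit after stage $h$.

For an address that has not been closed, every fixed bit in or above $I_y$ is 0. The bits that are free after stage $h$ are set to 1 in stage $h+1$. Consequently, *if $y$ is good, the bit $(y,w_y)$ was marked at stage $h$.*

Almost all addresses are good. An address is closed at a live stage $k$ with probability $(1-t_k^{-4})^{t_k^5}\le e^{-t_k}$. Since $t_k\ge n$, these probabilities sum to at most $2e^{-n}$. Given values of $g_y$ that do not close it, its final interval has at least $2^{n/2}$ positions. Each remains free independently with probability at least $t_h^{-8}\ge2^{-2n/5}$. So $y$ is not good with probability at most
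$$2e^{-n}+\exp(-2^{n/10})\le3e^{-n}.$$
By Markov's inequality and Borel–Cantelli, almost surely at most $2^n/(2T)$ addresses are not good, for all large $n$.

Fix an algorithm that runs for at most $T$ steps, together with its advice and random tape. Give it $y$ and membership queries to $\mathsf{act}_y$. Say that it *probes* a bit of $W$ when it reads it from the oracle. Querying $(1,w)$ or outputting $w$ also counts as probing $(y,w)$.

Condition on all random choices in the construction except the stage-$h$ marks at length $n$. This fixes $W$ at all other lengths. It also fixes every entry of $H$ that the algorithm can read, since $T<t_h$. Each remaining bit of $W$ depends only on its own mark.

Run the algorithm on all $2^n$ addresses in turn, revealing a mark when its bit is first probed. There are at most $T2^n$ probes, and each new bit is marked with conditional probability at most $t_h^{-4}<T^{-4}$. The number of marked bits found is therefore dominated by a binomial variable of mean at most $2^n/T^3$. By the Chernoff bound, it reaches $u=2^n/(2T)$ with probability at most $2^{-u}$.

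There are at most $4^T$ choices of advice and tape, and $\sum_n4^T2^{-u}$ converges. So almost surely, for all large $n$ and all such choices, the algorithm probes $(y,w_y)$ for fewer than $u$ good addresses. Adding the addresses that are not good gives a fraction of at most $1/T$. This proves the claim about computing $w_y$. The claim about learning follows from Lemma 3.2. □

## 4 Discussion

For $C^{\mathrm{hw}}$ and $C^{\mathrm{col}}$, the learner only has to decide whether a witness exists and find one. Search reduces to decision on average (Ben-David et al., 1992), so both classes are learnable on average if NP is easy on average. For $C^{\mathrm{lex}}$, each witness found raises the question of whether there is a larger one. Repeating this question can lead to the rare instances on which an average-case algorithm fails.

The reduction in Theorem 3.3 knows the target and uses only the queries that certify it. Thus, if teaching sets can be found on average from the target's name for all these classes, then all of them are learnable on average without the name.

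The oracle has a further consequence. If NP is easy on average by deterministic algorithms, then UP is solvable in time $2^{O(n/\log n)}$ (Hirahara, 2021). Hirahara and Nanashima (2021) gave an oracle under which this bound is essentially tight. Under our oracle, the NP problem of deciding whether $y$ has a witness above $\theta$ needs time $2^{\Omega(n)}$, since it yields $w_y$ by binary search. Hence no relativising proof extends Hirahara's conclusion from UP to all of NP.

Our characterisation uses the requirement that the learner be correct on every target, including unlikely ones. One could instead allow both learners and algorithms to be wrong on a small fraction of inputs. The proof that (c) implies (a) still applies in that setting. The tutorial's coupling argument for $C^{\mathrm{col}}$ also shows that learning remains at least as hard as NP on average. We do not know where that version of the problem lies between NP and NP optimisation.

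## References

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Shai Ben-David, Benny Chor, Oded Goldreich, and Michael Luby. On the theory of average case complexity. *Journal of Computer and System Sciences*, 44(2):193–219, 1992.

Satwik Bhattamishra. On computational hardness in query learning. Tutorial.

Avrim Blum, Merrick Furst, Michael Kearns, and Richard Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

Andrej Bogdanov and Luca Trevisan. Average-case complexity. *Foundations and Trends in Theoretical Computer Science*, 2(1):1–106, 2006.

Nader Bshouty, Richard Cleve, Ricard Gavaldà, Sampath Kannan, and Christino Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52(3):421–433, 1996.

Sally Goldman and Michael Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.

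Theodore Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

Shuichi Hirahara. Average-case hardness of NP from exponential worst-case hardness assumptions. In *STOC*, 2021.

Shuichi Hirahara and Mikito Nanashima. On worst-case learning in relativized Heuristica. In *FOCS*, 2021.

Shuichi Hirahara and Mikito Nanashima. Learning in Pessiland via inductive inference. In *FOCS*, 2023.

Russell Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. In *CCC*, 2011.

Russell Impagliazzo and Leonid Levin. No better ways to generate hard NP instances than picking uniformly at random. In *FOCS*, 1990.

Mark Jerrum, Leslie Valiant, and Vijay Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

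Mark Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36(3):490–509, 1988.

Leonid Levin. Average case complete problems. *SIAM Journal on Computing*, 15(1):285–286, 1986.

Rainer Schuler and Osamu Watanabe. Towards average-case complexity analysis of NP optimization problems. In *Structure in Complexity Theory*, 1995.

Rocco Servedio and Steven Gortler. Equivalences and separations between quantum and classical learnability. *SIAM Journal on Computing*, 33(5):1067–1092, 2004.

Larry Stockmeyer. The complexity of approximate counting. In *STOC*, 1983.
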